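# The Exact Approximation Threshold of Constrained LQR with Mismatched Initial Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the constrained linear-quadratic regulator in which the objective and the safety cost are evaluated under different initial distributions, as happens when parallel workers share one feedback gain. Let $\Delta$ be the logarithm of the relative condition number of the two second-moment matrices. We show that approximating the objective within a factor $\alpha$ and the safety budget within a factor $\beta$ has a sharp computational threshold at

$$\operatorname{arcosh}\sqrt\alpha+\operatorname{arcosh}\sqrt\beta=\Delta/2 .$$

A Riccati gain attains every point of this curve, and every point below it is NP-hard. We also find the exact threshold when the two stage costs are close, and extend the upper bound to many workers. Finally, we show that under arbitrarily small mismatch a local minimizer can be suboptimal by an arbitrarily large factor.

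## 1 Introduction

Safe reinforcement learning is often posed as minimizing one expected cost subject to a budget on another. Both costs are nonconvex in the policy parameter, so general algorithms guarantee only stationarity. Yu, Yang, Kolar and Wang [18] prove such a guarantee for successive convex relaxation. Their main application is the constrained linear-quadratic regulator (LQR) with a random initial state. In their Appendix A.1 they also formulate a parallel problem, in which workers share the dynamics and the policy, but each has its own costs, initial distribution and safety constraint.

These two applications suggest a question: *how well can constrained LQR be solved when the criteria do not share an initial distribution?* The mismatch looks harmless. A single LQR criterion has one gain that is optimal for all initial distributions, and several criteria with a common distribution reduce to a single criterion by Lagrangian duality. With different distributions, however, two difficulties arise.

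First, the Lagrangian is no longer an LQR cost, so minimizing it does not reduce to a Riccati equation.

Second, replacing one distribution by the other causes an error. Direct comparison of the costs bounds it by a factor $e^\Delta$, but does not say how much of this loss is necessary.

We answer the question exactly. For example, suppose the relative condition number is $e^\Delta=2$. Evaluating the objective under the constraint's distribution gives an exactly safe gain within a factor $9/8$ of optimal. Guaranteeing any smaller constant is NP-hard, and local minimizers of the true problem obey no bound at all.

**Related work.** For a common initial distribution, Zhao and You [20] prove strong duality and global convergence of a primal-dual method. Jadbabaie, Shah and Sinclair [9] recover the Pareto front by a grid search over scalarizations. Our algorithm is this same search, and what is new is its guarantee under mismatch.

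In control terms, our problem is multi-objective $H_2$ synthesis with different disturbance channels. It is convex over dynamic controllers [10]. Imposing a common Lyapunov matrix gives tractable sufficient conditions [15]. Stamouli et al. [16] bound the suboptimality of policy gradient in multitask LQR. They also allow the dynamics to differ, and their bounds depend on closed-loop quantities of the systems. Zeng et al. [19] observe that distribution mismatch obstructs global optimality in multitask MDPs.

NP-hardness is known for state feedback with bounds on the entries of the gain [4], for static output feedback stabilization [1, 12], and for approximating stationary policies in MDPs with a constraint at every state [6]. Our hard instances have full state feedback, an unrestricted gain, a stable plant and one positive definite constraint. We know of no earlier hardness result or tight approximation ratio in this setting.

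Two classical ideas enter our upper bounds. One is the Kantorovich bound on the cost of using wrong weights in least squares (see Tukey [17]). The other is Birkhoff's contraction coefficient $\tanh(\Delta/4)$ [3].

**Our contribution.** First, we determine the whole threshold curve for constrained LQR under mismatch (Theorem 1). Second, we show that mismatch in the distributions and mismatch in the stage costs multiply, again with matching hardness (Theorem 2). Third, we give a simultaneous guarantee for many workers (Theorem 3). Finally, we show that stationarity implies no approximation guarantee, already in dimension four (Theorem 4).

## 2 Background

Let $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^d$ and $(A,B)$ stabilizable. A *gain* $F$ is the policy $u_k=-Fx_k$. A *criterion* consists of a weight $C_i=\operatorname{diag}(Q_i,R_i)\succ0$ and an initial distribution with second moment $\Sigma_i\succ0$. Its cost is

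$$J_i(F)=\mathbb E_i\sum_{k\ge0}\big(x_k^\top Q_ix_k+u_k^\top R_iu_k\big),$$

which is finite exactly when $F$ is stabilizing.

**Riccati gains.** We use the following standard facts [2, 5, 8]. The Riccati gain $F(C)$ is stabilizing and continuous in $C$. From every initial state, it minimizes the cost with weight $C$ over all input sequences. The function $J_i$ is smooth on the stabilizing gains and has compact sublevel sets. Its only stationary point is $F(C_i)$.

**Linear controllers.** A *response* is a square-summable sequence $Z=(Z_k)$ of matrices such that, for every $x_0$, the sequence $(x_k,u_k)=Z_kx_0$ is a trajectory starting at $x_0$. Responses form an affine space. They describe all linear controllers of finite cost, including dynamic and time-varying ones. Define

$$\langle Z,Z'\rangle_{C,\Sigma}=\sum_k\operatorname{tr}(Z_k^\top CZ'_k\Sigma),\qquad J_i(Z)=\|Z\|^2_{C_i,\Sigma_i}.$$

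The response $X$ of $F(C)$ minimizes $\|\cdot\|_{C,\Sigma}$ for every $\Sigma$. Therefore

$$\langle X,X-Z\rangle_{C,\Sigma}=0\quad\text{for all responses }Z\text{ and all }\Sigma\succ0. \tag{1}$$

**Mismatch.** We measure mismatch by Hilbert's projective distance,

$$d_H(\Sigma,\Sigma')=\log\frac{\lambda_{\max}(\Sigma^{-1}\Sigma')}{\lambda_{\min}(\Sigma^{-1}\Sigma')}.$$

It is symmetric and satisfies the triangle inequality. With $\varepsilon=\tanh(\Delta/2)$, we have $d_H(\Sigma,\Sigma')\le\Delta$ if and only if

$$(1-\varepsilon)s\Sigma\preceq\Sigma'\preceq(1+\varepsilon)s\Sigma\quad\text{for some }s>0. \tag{2}$$

Note that $1/(1-\varepsilon^2)=\cosh^2(\Delta/2)$.

**Constrained LQR.** The problem of interest is

$$\text{minimize } J_1(F)\quad\text{subject to } J_2(F)\le D_0. \tag{3}$$

The case $\Sigma_1=\Sigma_2$ is the random-initial-state problem of [18, Section 5].

In the *$(\alpha,\beta)$-problem*, we are given rational data, a stabilizing gain, and budgets $b_1,b_2>0$ that some gain meets. We must output a gain with $J_1\le\alpha b_1$ and $J_2\le\beta b_2$. We call this problem NP-hard if it is NP-hard to distinguish instances where some gain meets $(b_1,b_2)$ from instances where no gain meets $(\alpha b_1,\beta b_2)$.

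## 3 Algorithm

We state the algorithm for $N$ criteria and write $C_\lambda=\sum_i\lambda_iC_i$. It ignores the mismatch when generating candidates, and uses the true costs only to choose among them.

> **Algorithm 1: Riccati search**
>
> **Input:** criteria $(C_i,\Sigma_i)$, budgets $b_i$, target factors $\alpha_i$, and an integer $m$.
>
> 1. Let $\tau_i=\operatorname{tr}(\Sigma_1^{-1}\Sigma_i)/d$. Replace $(C_i,\Sigma_i,b_i)$ by $(\tau_iC_i/b_i,\ \Sigma_i/\tau_i,\ 1)$.
> 2. For each nonzero $\lambda\in\{0,\frac1m,\dots,1\}^N$, compute a gain within a factor $1+\frac1m$ of optimal for the single criterion $(C_\lambda,\Sigma_1)$.
> 3. Return the candidate that minimizes $\max_iJ_i/\alpha_i$.

**Running time.** For fixed $N$ and $m$, the running time is polynomial in the bit length of the input. Step 3 solves Lyapunov equations. Step 2 is the usual semidefinite program: minimize $\operatorname{tr}(C_\lambda W)$ subject to

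$$W\succeq0,\qquad W_{11}\succeq\Sigma_1+[A\ B]\,W\,[A\ B]^\top .$$

A feasible $W$ yields the gain $-W_{21}W_{11}^{-1}$, whose cost is at most $\operatorname{tr}(C_\lambda W)$. The given stabilizing gain provides a strictly feasible rational point through a Lyapunov equation. Since $C_\lambda\succ0$, it also provides a bound on the optimizer. Hence the ellipsoid method applies [7].

## 4 Theoretical Result

Our main result needs one assumption, and it places no further condition on the dynamics or the weights.

**Assumption 1.** The second moments satisfy $d_H(\Sigma_1,\Sigma_2)\le\Delta$.

**Theorem 1.** *Fix $\Delta>0$ and $\alpha,\beta\ge1$. Let $\Phi=\operatorname{arcosh}\sqrt\alpha+\operatorname{arcosh}\sqrt\beta$, and consider instances satisfying Assumption 1.*

*(a) If $\Phi\ge\Delta/2$, then for every response $Z$ some Riccati gain $F=F(C_\lambda)$ satisfies $J_1(F)\le\alpha J_1(Z)$ and $J_2(F)\le\beta J_2(Z)$. If $\Phi>\Delta/2$ and $\alpha,\beta>1$, Algorithm 1 solves the $(\alpha,\beta)$-problem in polynomial time.*

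*(b) If $\Phi<\Delta/2$, the $(\alpha,\beta)$-problem is NP-hard. This holds even when $A$ is nilpotent, the entries of $A$ and $B$ lie in $\{0,\pm1\}$, and the eigenvalues of $C_i$ and $\Sigma_i$ lie between $1/\operatorname{poly}(d)$ and $\operatorname{poly}(d)$.*

The upper bounds are proved in Appendix A and the hardness results in Appendix B.

For exact safety, that is $\beta=1$, the threshold is $\cosh^2(\Delta/2)=1+\Delta^2/4+O(\Delta^4)$. It is attained by a simple rule.

**Corollary.** *Under Assumption 1, let $\hat F$ solve (3) with $\Sigma_1$ replaced by $\Sigma_2$. Then $\hat F$ is feasible for (3), and $J_1(\hat F)\le\cosh^2(\Delta/2)\,J_1(Z)$ for every response with $J_2(Z)\le D_0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for (3) guarantees a smaller constant, even against gains only.*

If the stage costs are also close, the threshold falls but stays above one.

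**Theorem 2.** *Fix $\Delta,\Delta'>0$, and consider instances satisfying Assumption 1 and $d_H(C_1,C_2)\le\Delta'$. Let*

$$K=\frac1{1-\tanh^2(\Delta/4)\tanh^2(\Delta'/4)}.$$

*For every response $Z$, some Riccati gain $F=F(C_\lambda)$ satisfies $J_i(F)\le KJ_i(Z)$ for $i=1,2$. Algorithm 1 solves the $(\alpha,\alpha)$-problem in polynomial time if $\alpha>K$. The problem is NP-hard if $1\le\alpha<K$.*

The proof gives the same threshold for the unconstrained two-task objective $J_1+J_2$. One Riccati equation attains the ratio $K$, and every smaller ratio is NP-hard.

## 5 Application to Constrained Parallel LQR

The upper bound extends to any number of criteria without loss in the constant.

**Theorem 3.** *Consider $N$ criteria and any $\Sigma\succ0$. Let $K_i=\cosh^2\!\big(d_H(\Sigma,\Sigma_i)/2\big)$. For every response $Z$ there is a nonzero $\lambda\ge0$ such that*

$$J_i\big(F(C_\lambda)\big)\le K_iJ_i(Z)\quad\text{for all }i .$$

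*If $J_i(Z)\le b_i$ for all $i$, then some candidate of Algorithm 1 satisfies $J_i\le(K_i+cm^{-1/4})b_i$ for all $i$. The constant $c$ depends only on $N$ and an upper bound on the distances $d_H(\Sigma,\Sigma_i)$.*

**Parallel workers.** In the parallel problem of [18], the workers' objectives are summed and each worker's safety cost must be at most $D_0$. Take the workers' costs and initial distributions as given, and suppose $(1-\varepsilon)\Sigma\preceq\Sigma_i\preceq(1+\varepsilon)\Sigma$. Consider any linear controller that meets the budgets $(1-\varepsilon^2)D_0$.

Applying Theorem 3 with two criteria per worker gives a single gain that is safe for every worker. Its objective is at most $1/(1-\varepsilon^2)$ times that of the controller. Thus a 10% mismatch costs about 1%. The reduction in Appendix B, with $\varepsilon_1=\varepsilon_2$, shows that the common factor $1/(1-\varepsilon^2)$ is NP-hard to improve already for two criteria.

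The search in Algorithm 1 is exponential in $N$. We do not know whether the gain of Theorem 3 can be approximated in time polynomial in $N$.

## 6 Example

We now compare these guarantees with stationarity.

**Theorem 4.** *For all $\Delta,\Delta'>0$ and $\Gamma>1$, there is an instance of (3) with four states, two inputs, $d_H(\Sigma_1,\Sigma_2)\le\Delta$ and $d_H(C_1,C_2)\le\Delta'$ that has a local minimizer $F^\circ$ with*

$$J_1(F^\circ)\ge\Gamma J_1(0),\qquad J_2(F^\circ)=D_0\ge\Gamma J_2(0).$$

*The point $F^\circ$ satisfies the KKT conditions, and $\nabla J_2(F^\circ)\ne0$.*

**A one-step conflict.** The example and the hardness proof share one component. A load $\zeta$ is split into an action $a$ and a remainder $\zeta-a$. Criterion $i$ charges

$$\pi_ia^2+(1-\pi_i)(\zeta-a)^2,\qquad \pi_i\ge0,\quad \pi_1+\pi_2=1.$$

The controller also sees a signal $\sigma$. Under criterion $i$, the pair $(\zeta,\sigma)$ has second moment $E_i=\begin{pmatrix}1&\rho_i\\ \rho_i&1\end{pmatrix}$. The action $a=\mu\zeta+t\sigma$ costs

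$$\varphi_i(\mu,t)=\pi_i\big(\mu^2+t^2+2\rho_i\mu t\big)+(1-\pi_i)\big((1-\mu)^2+t^2-2\rho_i(1-\mu)t\big). \tag{4}$$

The *symmetric choice* is $\rho_1=-\varepsilon$, $\rho_2=\varepsilon$ and $\pi_1=(1+\delta)/2$. With $\chi=\varepsilon\delta$, it gives

$$\varphi_1+\varphi_2=\mu^2+(1-\mu)^2+2t^2-2\chi t,\qquad \varphi_i\big(\tfrac12,\tfrac\chi2\big)=\tfrac14(1-\chi^2). \tag{5}$$

So reading the signal helps both criteria. In the example, a gain that reads it must also pay to keep it free of a disturbance.

*Proof of Theorem 4.* Take the symmetric choice with $\varepsilon=\tanh(\Delta/4)$ and $\delta=\tanh(\Delta'/4)$. The state is $(\zeta,\sigma,f,c)$, the input is $(a,w)$, and

$$\zeta^+=c^+=0,\qquad f^+=\zeta-a,\qquad\sigma^+=M(c-w).$$

Let $\Sigma_i=\operatorname{diag}(E_i,1,W)$ with $W=6\Gamma$. The stage costs are

$$\pi_ia^2+(1-\pi_i)f^2+w^2+M^{-3}(|x|^2+|u|^2).$$

Each $\Sigma_i$ is within factors $1\pm\varepsilon$ of their average, and each $C_i$ is within factors $1\pm\delta$ of theirs. This gives both distance bounds. We let $M\to\infty$ with everything else fixed.

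Write $a=\mu\zeta+t\sigma+g_1f+g_2c$, and let $g_3$ be the coefficient of $c$ in $w$. Put $J=J_1+J_2$ and $\psi(t)=\frac32+2t^2-2\chi t$. Adding the contributions of the three blocks of $\Sigma_i$ gives

$$J(F)\ge\psi(t)+2Wg_3^2,\qquad J_i(F)\ge Wg_3^2. \tag{6}$$

The gain $F^\sharp$ defined by $a=(\zeta+\chi\sigma)/2$ and $w=c$ has $J(F^\sharp)=\psi(\chi/2)+2W+O(M^{-3})$. The set

$$\mathcal S=\{F:\ t\ge\chi/4,\ J(F)\le J(F^\sharp)\}$$

is compact and nonempty. On $\mathcal S$, the cost of $a_0$ forces $g_1,g_2=O(1)$. From the initial state $(0,0,0,1)$, the next action is $a_1=tM(1-g_3)-g_1g_2$, and $Wa_1^2\le J(F)$. Hence $g_3=1+O(1/M)$ uniformly on $\mathcal S$.

Since $\psi(\chi/4)>\psi(\chi/2)$, inequality (6) shows that no point of $\mathcal S$ has $t=\chi/4$ when $M$ is large. A minimizer $F^\circ$ of $J$ on $\mathcal S$ therefore minimizes $J$ on the open set $\{t>\chi/4\}$.

Set $D_0=J_2(F^\circ)$. Every nearby feasible $F$ satisfies $J_1(F)\ge J(F^\circ)-J_2(F)\ge J_1(F^\circ)$. So $F^\circ$ is a local minimizer of (3), and a KKT point with multiplier one.

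Finally, $J_i(F^\circ)\ge W/2=3\Gamma$ by (6), whereas $J(0)=2+O(1/M)\le3$. In particular $F^\circ$ does not minimize $J_2$, so $\nabla J_2(F^\circ)\neq0$. ∎

## A Proofs of the Upper Bounds

We use the KKM lemma [11] in the following form. Let $\Omega_1,\dots,\Omega_N$ be closed subsets of the probability simplex. If each point $\mu$ lies in some $\Omega_i$ with $\mu_i>0$, then the sets have a common point.

We also need an additive form of the Kantorovich bound.

**Lemma 1.** *Let $\|\cdot\|$ and $|\cdot|$ be Hilbert norms with $(1-\varepsilon)s\|\cdot\|^2\le|\cdot|^2\le(1+\varepsilon)s\|\cdot\|^2$, where $s>0$ and $0\le\varepsilon<1$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Then for all $X,Z$,*

$$|X|^2-\frac{|Z|^2}{1-\varepsilon^2}\le2s\langle X,X-Z\rangle .$$

*Proof.* By scaling, take $s=1$. Write $|X|^2=\langle X,PX\rangle$, where $P$ is self-adjoint with spectrum in $[1-\varepsilon,1+\varepsilon]$. On this interval $p(2-p)\ge1-\varepsilon^2$, so $(1-\varepsilon^2)P^{-1}\preceq2I-P$. Thus

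$$2\langle X,Z\rangle\le(1-\varepsilon^2)\langle X,P^{-1}X\rangle+\frac{|Z|^2}{1-\varepsilon^2}\le2\|X\|^2-|X|^2+\frac{|Z|^2}{1-\varepsilon^2}.\qquad∎$$

### A.1 Proof of Theorem 3

Choose $s_i$ as in (2) for the pair $(\Sigma,\Sigma_i)$. Let $X_\lambda$ be the response of $F(C_\lambda)$. Lemma 1 gives

$$J_i(X_\lambda)-K_iJ_i(Z)\le2s_i\langle X_\lambda,X_\lambda-Z\rangle_{C_i,\Sigma}.$$

Multiply by $\lambda_i/s_i$, sum over $i$, and use (1):

$$\sum_i\frac{\lambda_i}{s_i}\big(J_i(X_\lambda)-K_iJ_i(Z)\big)\le0. \tag{7}$$

So the closed sets $\{\lambda:J_i(X_\lambda)\le K_iJ_i(Z)\}$ satisfy the KKM hypothesis. This proves the first claim.

For the second claim, work with the normalized data of step 1. All constants below have the dependence allowed in the theorem. The eigenvalues of $\Sigma_1^{-1}\Sigma_i$ have mean one. Hence the $\Sigma_i$ are within constant factors of each other, and so are the $s_i$.

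Put $\xi=m^{-1/4}$. For $\mu$ in the simplex, let $\lambda_i(\mu)=s_i(\mu_i+\xi)$. Since $J_i(Z)\le1$, inequality (7) yields

$$\sum_i\mu_i\big(J_i(X_{\lambda(\mu)})-K_i\big)\le\xi\sum_iK_i .$$

By the KKM lemma, some $\lambda^*=\lambda(\mu)$ satisfies $J_i(X_{\lambda^*})\le K_i+O(\xi)$ for all $i$. Rescale it so that $\max_i\lambda^*_i=1$. Then $\lambda_i^*=\Omega(\xi)$ for all $i$.

Round $\lambda^*$ up to a grid point $\lambda$. We have $C_{\lambda^*}\preceq C_\lambda\preceq(1+\iota)C_{\lambda^*}$ with $1/m\le\iota=O(\xi^3)$. The response $Y$ of the candidate at $\lambda$ is therefore within a factor $(1+1/m)(1+\iota)\le1+3\iota$ of optimal for $(C_{\lambda^*},\Sigma_1)$. By (1) and Pythagoras' theorem,

$$\|Y-X_{\lambda^*}\|^2_{C_{\lambda^*},\Sigma_1}\le3\iota\|Z\|^2_{C_{\lambda^*},\Sigma_1}=O(\iota). \tag{8}$$

It follows that $\|Y-X_{\lambda^*}\|^2_{C_i,\Sigma_i}=O(\iota/\lambda_i^*)=O(\xi^2)$. The triangle inequality gives $J_i(Y)\le K_i+O(\xi)$. ∎

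### A.2 Proof of Theorem 1(a) and the Corollary

Let $a\le b$ be the extreme eigenvalues of $\Sigma_1^{-1}\Sigma_2$. For $\Sigma=(1-t)\Sigma_1+t\Sigma_2$ with $t\in[0,1]$, simultaneous diagonalization gives

$$d_H(\Sigma,\Sigma_1)=\log\frac{1-t+tb}{1-t+ta},\qquad d_H(\Sigma,\Sigma_2)=\log\frac ba-d_H(\Sigma,\Sigma_1).$$

The first distance runs continuously from $0$ to $\log(b/a)\le\Delta$. If $\Phi\ge\Delta/2$, some $t$ therefore gives $K_1\le\alpha$ and $K_2\le\beta$, and Theorem 3 applies. If $\Phi>\Delta/2$ and $\alpha,\beta>1$, apply this argument to slightly smaller factors and take $m$ to be a large constant. This proves Theorem 1(a).

For the Corollary, apply Theorem 3 with zero mismatch to the criteria $(C_1,\Sigma_2)$ and $(C_2,\Sigma_2)$. It shows that every response is dominated in both criteria by a gain. So the response $X$ of $\hat F$ minimizes $\|\cdot\|_{C_1,\Sigma_2}$ over the convex set of responses with $J_2\le D_0$.

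Hence $\langle X,X-Z\rangle_{C_1,\Sigma_2}\le0$ on that set, and Lemma 1 gives the bound. The last assertion is Theorem 1(b) with $\beta=1$. ∎

### A.3 Proof of the upper bound in Theorem 2

Let $\varepsilon=\tanh(\Delta/4)$, $\delta=\tanh(\Delta'/4)$ and $\chi=\varepsilon\delta$. The existence claim is unchanged by rescaling $\Sigma_2$ and $C_2$. We may therefore assume

$$\tfrac{1-\varepsilon}{1+\varepsilon}\Sigma_1\preceq\Sigma_2\preceq\tfrac{1+\varepsilon}{1-\varepsilon}\Sigma_1,$$

and likewise for $C_1,C_2$ with $\delta$. Then there are $U_\pm\succeq0$ and block-diagonal $V_\pm\succeq0$ such that, summing over signs $a,b$,

$$\Sigma_1=\sum_a(1+a\varepsilon)U_a,\quad\Sigma_2=\sum_a(1-a\varepsilon)U_a,\quad C_1=\sum_b(1+b\delta)V_b,\quad C_2=\sum_b(1-b\delta)V_b .$$

For $\mu$ in the simplex and $s=\mu_1-\mu_2$,

$$\mu_1J_1+\mu_2J_2=\sum_{a,b}w_{ab}\|\cdot\|^2_{V_b,U_a},\qquad w_{ab}=1+ab\chi+s(a\varepsilon+b\delta)>0 .$$

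Since $|\varepsilon-\delta|\le1-\chi$,

$$1\le\frac{w_{++}w_{--}}{w_{+-}w_{-+}}=1+\frac{4\chi(1-s^2)}{(1-\chi)^2-s^2(\varepsilon-\delta)^2}\le\Big(\frac{1+\chi}{1-\chi}\Big)^2 .$$

Write this ratio as $\big((1+\chi')/(1-\chi')\big)^2$ with $0\le\chi'\le\chi$. The matrix with entries $w_{ab}/(1+ab\chi')$ has rank one. Thus $w_{ab}=(1+ab\chi')x_ay_b$ for some positive $x_a,y_b$.

Put $\hat\Sigma=\sum_ax_aU_a$ and $\hat C=\sum_by_bV_b$. Then $\mu_1J_1+\mu_2J_2$ is within factors $1\pm\chi$ of $\|\cdot\|^2_{\hat C,\hat\Sigma}$. By Lemma 1 and (1),

$$\sum_i\mu_iJ_i\big(F(\hat C)\big)\le K\sum_i\mu_iJ_i(Z).$$

The ratio $y_+/y_-$ is the geometric mean of $w_{++}/w_{+-}$ and $w_{-+}/w_{--}$. Both lie in $[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$, because

$$w_{ab}=\mu_1(1+a\varepsilon)(1+b\delta)+\mu_2(1-a\varepsilon)(1-b\delta).$$

So $\hat C$ is a nonnegative combination of $C_1$ and $C_2$, and $F(\hat C)$ is continuous in $\mu$. The KKM lemma now gives the simultaneous bound.

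For the algorithm, return to the normalized data of step 1, where $e^{-\Delta}\Sigma_1\preceq\Sigma_2\preceq e^\Delta\Sigma_1$. If $C_1\preceq e^{-\Delta}C_2$, then $J_1\le J_2$ everywhere. By (8), the candidate at $\lambda=(0,1)$ then has $J_2\le1+O(m^{-1/2})$. The case $C_2\preceq e^{-\Delta}C_1$ is symmetric.

Otherwise $C_1$ and $C_2$ are within a factor $e^{\Delta+\Delta'}$ of each other. Take the weight vector just obtained, scale its maximum to one, and round it up to the grid. Then (8) holds with $\iota=O(1/m)$, and this candidate has $J_i\le K+O(m^{-1/2})$ for both $i$. ∎

## B Proofs of the Hardness Results

We reduce from positive one-in-three satisfiability, which is NP-complete [13, 14]. An instance is a family of triples in $\{1,\dots,n\}$. It is *satisfiable* if some $s\in\{0,1\}^n$ has sum one on every triple.

We will hide the signal $\sigma$ of Section 6 under disturbances that are common to both criteria. A gain will be able to filter them out cheaply exactly when the instance is satisfiable.

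### B.1 A divisibility problem

We identify a sequence with its power series in $z$, and write $\|\cdot\|$ for the $\ell^2$ norm. For $0<\gamma\le1\le G$, put

$$\theta=\frac{\gamma^3}{96nG^3},\qquad L=n^2+n+1,\qquad T=L+n .$$

Let $\mathcal L\subset\mathbb R\times\mathbb R^{L+1}\times\mathbb R^{T+1}$ be the linear space of triples $(t,p,q)$ of the form

$$p(z)=tz^L+\theta y(z^n),\qquad q(z)=z^Ly(z)+\theta Y(z).$$

Here $y(z)=\sum_{j=1}^ny_jz^j$ and $Y(z)=\sum_{i,j=1}^nY_{ij}z^{i+nj}$. We require $Y_{jj}=y_j$ for every $j$, and that the $y_j$ sum to $t$ on every triple.

The exponents $i+nj$ are distinct and smaller than $L$; this is Kronecker's substitution. Note that $p_0=q_0=0$.

**Lemma 2.** *(i) Let $s$ be a satisfying assignment, $s(z)=\sum_js_jz^j$, and $|t|\le1$. Then some $(t,p,q)\in\mathcal L$ has all entries in $[-1,1]$ and satisfies $q=ps$.*

*(ii) Suppose $(t,p,q)\in\mathcal L$ has norm at most $G$ and $|t|\ge\gamma$. If some $w\in\ell^2$ satisfies $\|pw-q\|\le\theta^2(1+\|w\|)$, then the instance is satisfiable.*

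*Proof.* For (i), take $y=ts$ and $Y_{ij}=ts_is_j$.

For (ii), note that $\|y\|\le G$, since the $y_j$ are coefficients of $q$. We have

$$pw-q=z^L(tw-y)+\theta\big(y(z^n)w-Y\big).$$

The coefficients of degree at least $L$ give

$$\|tw-y\|\le\theta^2(1+\|w\|)+\theta nG\|w\|\le2\theta nG(1+\|w\|).$$

Since $2\theta nG\le\gamma/2$, it follows that $\gamma\|w\|\le G+\frac\gamma2(1+\|w\|)$. Thus $1+\|w\|\le4G/\gamma$, and $\|tw-y\|\le8\theta nG^2/\gamma$.

The coefficient of degree $j+nj<L$ gives

$$\big|[y(z^n)w]_{j+nj}-y_j\big|\le4\theta G/\gamma .$$

Also $[y(z^n)y(z)]_{j+nj}=y_j^2$. By the Cauchy–Schwarz inequality,

$$|y_j^2-ty_j|\le G\|tw-y\|+4\theta G^2/\gamma\le12\theta nG^3/\gamma=\gamma^2/8 .$$

Hence $s_j=y_j/t$ satisfies $|s_j(s_j-1)|\le1/8$, so it is within $1/4$ of $\{0,1\}$. The $s_j$ sum to one on each triple. After rounding, each such sum is an integer within $3/4$ of one, and therefore equals one. ∎

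### B.2 The reduction

**Lemma 3.** *Fix rational $\rho_1,\rho_2\in(-1,1)$, $\pi_1=1-\pi_2\in[0,1]$ and $\gamma\in(0,1]$. From a satisfiability instance one can construct, in polynomial time, a system and two criteria with the structure stated in Theorem 1(b) and with*

$$d_H(\Sigma_1,\Sigma_2)\le2\operatorname{artanh}|\rho_1|+2\operatorname{artanh}|\rho_2|,\qquad d_H(C_1,C_2)\le4\operatorname{artanh}|\pi_1-\pi_2|,$$

*such that the following hold.*

*(i) If the instance is satisfiable, then for all $\mu,t\in[-1,1]$ some gain has $J_i\le\varphi_i(\mu,t)+3\gamma$ for $i=1,2$.*

*(ii) Otherwise, every gain has $\sqrt{J_1}+\sqrt{J_2}\ge1-4\gamma$.*

*Proof.* **Construction.** The state is $x=(\zeta,f,\sigma,h,c)$, with $h\in\mathbb R^{L+1}$ and $c\in\mathbb R^{T+1}$. Thus $d=L+T+5$. The input is $u=(a,w,v)$, with $v\in\mathbb R^{L+1}$.

In each of the registers $h$ and $c$, let $\mathbf e_0,\mathbf e_1,\dots$ be the basis vectors, taken to be zero beyond the last index. Let $S\mathbf e_j=\mathbf e_{j+1}$. The dynamics are

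$$\zeta^+=\sigma^+=0,\qquad f^+=\zeta-a,\qquad h^+=Sh+w\mathbf e_1+v,\qquad c^+=Sc .$$

So $c$ is a clock, $h$ records the past values of $w$, and $v$ can overwrite that record. The matrix $A$ is nilpotent, so the zero gain is stabilizing.

Put $\Lambda=32d^5$ and $G=d\Lambda/\gamma$. Take $\theta$ and $\mathcal L$ from B.1, and set

$$M_1=\Big(\frac{4d}{\theta^2}\Big)^2,\qquad\nu=\frac\gamma{4d\Lambda M_1},\qquad M_2=\frac1\nu\Big(\frac{6Gd}{\theta^2}\Big)^2 .$$

Regard $\mathcal L$ as a subspace of the coordinates $r=(\sigma,h,c)$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement within these coordinates. Let $x^\star$ be the state with $c=-\mathbf e_0$ and all other entries zero. Extending $E_i$ and $\Pi$ by zeros, define

$$\Sigma_i=E_i+G^{-2}I+M_1\Pi+M_2x^\star x^{\star\top}. \tag{9}$$

With $\eta=\gamma/(\Lambda\operatorname{tr}\Sigma_1)$, the stage costs are

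$$\pi_ia^2+(1-\pi_i)f^2+\nu|v|^2+\eta(|x|^2+|u|^2).$$

All data are rational and computable in polynomial time. The parameters $G,M_1,M_2,\nu,\eta$ and their reciprocals are polynomially bounded in $d$.

Each $\Sigma_i$ is within factors $1\pm|\rho_i|$ of the matrix obtained by setting $\rho_i=0$. Each $C_i$ is within factors $1\pm|\pi_1-\pi_2|$ of $(C_1+C_2)/2$. This gives the distance bounds.

**Proof of (i).** Take $\ell=(t,p,q)$ from Lemma 2(i), and set $s_j=0$ outside $1,\dots,n$. Define $H:\mathbb R^{T+1}\to\mathbb R^{L+1}$ by

$$H\mathbf e_k=-\sum_{j<k}s_j\mathbf e_{k-j}.$$

The right side vanishes at $k=T+1$. Checking on basis vectors, and using $q=ps$ and $p_0=0$, we obtain

$$SHc-(s\cdot c)\mathbf e_1=HSc,\qquad p\cdot Hc+q\cdot c=0. \tag{10}$$

Use the gain

$$a=\mu\zeta+\ell\cdot r,\qquad w=-s\cdot c,\qquad v=-S(h-Hc).$$

By (10), every trajectory has $\zeta_k=\sigma_k=0$, $h_k=Hc_k$, $a_k=0$ and $v_k=0$ for $k\ge1$. It follows that $f_k=0$ for $k\ge2$ and $x_k=0$ for $k>T$.

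The entries of $F$ and $H$ lie in $[-1,1]$, so both have operator norm at most $d$. Hence $|x_k|\le4d|x_0|$, and

$$\sum_k(|x_k|^2+|u_k|^2)\le\Lambda|x_0|^2 .$$

The cost from $x_0$ is therefore at most

$$\Big[\pi_ia_0^2+(1-\pi_i)\big(f_0^2+(\zeta_0-a_0)^2\big)\Big]+\nu|v_0|^2+\eta\Lambda|x_0|^2 .$$

We evaluate these three terms against the summands of (9).

- The bracket contributes $\varphi_i(\mu,t)$ against $E_i$, and at most $d\Lambda/G^2\le\gamma$ against $G^{-2}I$. It vanishes on the range of $\Pi$ because $\ell\in\mathcal L$. It vanishes at $x^\star$ because $q_0=0$.
- The second term vanishes at $x^\star$. The other summands have total trace at most $4dM_1$, so it contributes at most $4dM_1\nu\Lambda=\gamma$.
- The third term contributes $\eta\Lambda\operatorname{tr}\Sigma_i=\gamma$.

This proves (i).

**Proof of (ii).** We may assume $J_1+J_2\le1$, so the gain is stabilizing. Write its first row as $a=\mu\zeta+gf+\ell\cdot r$, where $\ell=(t,p,q)$ is now arbitrary.

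The two stage costs sum to at least $a^2+f^2+\nu|v|^2$, and the last three summands of (9) are common to both criteria. The cost of $a_0$ against $G^{-2}I$ and against $M_1\Pi$ gives

$$|g|\le G,\qquad|\ell|\le G,\qquad|\Pi\ell|\le\frac{\theta^2}{4d}. \tag{11}$$

Now follow the trajectory from $x^\star$, taking norms over time. The last summand of (9), together with $\nu\le1$, gives

$$\|a\|,\ \|f\|,\ \|v\|\le\frac{\theta^2}{6Gd}. \tag{12}$$

On this trajectory $w\in\ell^2$, $\zeta_k=\sigma_k=0$, $c_k=-\mathbf e_k$, and

$$h_k=\sum_{j<k}w_j\mathbf e_{k-j}+\hat h_k,\qquad\hat h_k=\sum_{j<k}S^{k-1-j}v_j .$$

Since $S^d=0$ and $S$ has norm one, we have $\|\hat h\|\le d\|v\|$ and $\|r\|\le2d(1+\|w\|)$.

Let $(t',p',q')=\ell-\Pi\ell$. This vector lies in $\mathcal L$ and has norm at most $G$. Because $p_0'=0$,

$$[p'w-q']_k=a_k-gf_k-(\Pi\ell)\cdot r_k-p'\cdot\hat h_k .$$

By (11) and (12),

$$\|p'w-q'\|\le(1+G+Gd)\frac{\theta^2}{6Gd}+\frac{\theta^2}2(1+\|w\|)\le\theta^2(1+\|w\|).$$

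The instance is unsatisfiable, so Lemma 2(ii) forces $|t'|<\gamma$. Then $|t|\le2\gamma$ by (11).

The summand $E_i$ alone gives $J_i\ge\varphi_i(\mu,t)$. The quantity $\sqrt{\varphi_i}$ is the $L^2$ norm of $\big(\sqrt{\pi_i}\,a,\ \sqrt{1-\pi_i}\,(\zeta-a)\big)$ under $E_i$, so it is $1$-Lipschitz in $t$. Combining this with Jensen's inequality,

$$\sqrt{J_i}\ge\sqrt{\varphi_i(\mu,0)}-2\gamma\ge\pi_i|\mu|+(1-\pi_i)|1-\mu|-2\gamma .$$

Summing over $i$ proves (ii). ∎

### B.3 Proof of Theorem 1(b)

Since $\Phi<\Delta/2$, there are rational $\varepsilon_1,\varepsilon_2\in(0,1)$ with

$$\alpha(1-\varepsilon_1^2)<1,\qquad\beta(1-\varepsilon_2^2)<1,\qquad\operatorname{artanh}\varepsilon_1+\operatorname{artanh}\varepsilon_2\le\Delta/2 .$$

Apply Lemma 3 with $\rho_1=-\varepsilon_1$, $\rho_2=\varepsilon_2$, $\pi_1=1$ and $\pi_2=0$. Assumption 1 holds. Choose

$$\mu=\frac{\varepsilon_2}{\varepsilon_1+\varepsilon_2},\qquad t=\varepsilon_1\mu=\varepsilon_2(1-\mu).$$

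By (4), $\varphi_1=(1-\varepsilon_1^2)\mu^2$ and $\varphi_2=(1-\varepsilon_2^2)(1-\mu)^2$. Hence $\sqrt{\alpha\varphi_1}+\sqrt{\beta\varphi_2}<1$.

Set $b_i=\varphi_i+4\gamma$, with the constant $\gamma$ so small that

$$\sqrt{\alpha b_1}+\sqrt{\beta b_2}<1-4\gamma .$$

If the instance is satisfiable, Lemma 3(i) gives a gain that meets $(b_1,b_2)$. If it is not, Lemma 3(ii) shows that no gain meets $(\alpha b_1,\beta b_2)$. ∎

### B.4 Proof of the hardness in Theorem 2

Let $\alpha<K$. Choose positive rationals $\varepsilon\le\tanh(\Delta/4)$ and $\delta\le\tanh(\Delta'/4)$ such that $\chi=\varepsilon\delta$ satisfies $\alpha(1-\chi^2)<1$. Apply Lemma 3 with the symmetric choice. Both distance assumptions hold.

By (5), a satisfiable instance has a gain meeting the budgets $b_1=b_2=(1-\chi^2)/4+4\gamma$. For an unsatisfiable instance, every gain has $J_1+J_2\ge(1-4\gamma)^2/2$. When $\gamma$ is small, this exceeds $\alpha(b_1+b_2)$. This proves hardness both for the $(\alpha,\alpha)$-problem and for the objective $J_1+J_2$. ∎
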